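# On the optimality of cross-validation for the functional expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leave-one-out cross-validation, with the asymmetric quadratic loss, for kernel and nearest neighbour expectile regression. For independent and identically distributed data with a bounded response, we prove an oracle inequality with leading constant $1+\varepsilon$ and remainder of order $\log n\,\log N/(\varepsilon n)$, where $N$ is the effective number of candidates. Nothing is assumed on the law of the covariate, on the geometry of the semi-metric or on the smoothness of the regression. For the usual kernels, the range of bandwidths need not be restricted. We show that the product of logarithms cannot be reduced in general, and we give an almost sure version, with a larger remainder, when the response has a moment of order greater than two.

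**Résumé.** Nous étudions la validation croisée, avec la perte quadratique asymétrique, pour les estimateurs à noyau et par plus proches voisins de la régression expectile. Pour des données i.i.d. à réponse bornée, nous démontrons une inégalité d'oracle de constante $1+\varepsilon$, sans hypothèse sur la loi de la covariable, sur la semi-métrique ni sur la régularité de la régression. Les facteurs logarithmiques du reste ne peuvent pas être améliorés en général.

## 1. Introduction

Expectile regression, introduced in [18], replaces the least squares criterion by an asymmetric one and thereby describes the tails of a response as well as its centre. Mohammedi, Bouzebda and Laksaci [17] brought this model to functional covariates. They obtained a pointwise almost complete rate for a kernel estimator with a deterministic bandwidth, and they asked for a selection procedure designed for expectiles. The question matters especially for functional data. The best bandwidth depends on unknown small ball probabilities, and the semi-metric must be chosen too [9]. Rates that are uniform in the smoothing parameter, such as those of [1], cover a random choice within a prescribed range, but they do not show that the choice is a good one.

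The natural procedure is leave-one-out cross-validation. Even for mean regression, its theory needs strong assumptions. Asymptotic optimality was proved in [12] for a Euclidean covariate and in [19] for a functional one. Both works assume a smooth regression, a regular design and a restricted set of bandwidths. The fixed design theory of [15] concerns linear smoothers and requires control of their largest singular values. Distribution-free bounds are available in $\mathbb R^d$, see [7], [11, Chapter 8] and [2]. Those that we know have a remainder of order $(\log N/n)^{1/2}$, which may exceed the risk itself, or one that grows polynomially with the number $N$ of candidates.

Moreover, the exponential inequalities in these works use the fact that a point of $\mathbb R^d$ can be the nearest neighbour of only a bounded number of others. This fails for curves: in a Hilbert space, the origin is the nearest neighbour of every vector of an orthonormal system. Bounds based on uniform stability [5] do not help either, since one observation can change a kernel estimate by a constant. Sample splitting [11, Chapter 7] avoids these difficulties, but its guarantee concerns an estimator built from part of the data. The Goldenshluger–Lepski method, used in [6] for conditional distribution functions, gives optimal rates but not the leading constant one.

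We show that no assumption on the design, the geometry or the smoothness is needed. For a bounded response, leave-one-out estimates the risk of the estimator fitted on the whole sample with the accuracy that Bernstein's inequality gives for an independent validation sample of size $n/\log n$. The logarithm cannot be removed. It follows that the bandwidth, the number of neighbours and the semi-metric can be selected together, with leading constant $1+\varepsilon$. To our knowledge this is new even for the Nadaraya–Watson estimator on the real line.

Section 2 defines the estimators and the selection rule. The results are stated in Section 3 and discussed in Section 4. Section 5 contains the proofs.

## 2. Model and estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $\mathcal F$ is any measurable space, $n\ge2$ and $\mathbb EY^2<\infty$. The law of $X$ is $\mu$. Fix $p\in(0,1)$ and put

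$$q=\min(p,1-p),\qquad \rho(y)=|p-\mathbf 1_{y\le0}|\,y^2,\qquad \psi=\rho'/2 .$$

The conditional expectile $\theta(x)=\theta(p;x)$ is the root of $a\mapsto\mathbb E[\psi(Y-a)\mid X=x]$. The excess risk of a function $f$ is

$$R(f)=\mathbb E\big[\rho(Y-f(X))-\rho(Y-\theta(X))\big].$$

It satisfies

$$q\,\|f-\theta\|^2_{L^2(\mu)}\le R(f)\le\|f-\theta\|^2_{L^2(\mu)}. \tag{1}$$

For $p=1/2$, it is exactly half the integrated squared error.

A *rule* $w$ attaches weights $w_j(x)$ to the observations in one of two ways.

* A *kernel rule* takes $w_j(x)=\kappa(x,X_j)/\sum_l\kappa(x,X_l)$, with $0/0=0$. Here $\kappa:\mathcal F^2\to[0,\infty)$ is any measurable function, not necessarily symmetric.
* A *nearest neighbour rule* gives weight $1/k$ to the $k$ observations with the smallest $d(x,X_j)$, ties being broken by the index. Here $1\le k\le n-1$, and $d:\mathcal F^2\to[0,\infty)$ is any measurable function.

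The estimator $\hat\theta_w(x)$ is the solution $a$ of

$$\sum_j w_j(x)\,\psi(Y_j-a)=0,$$

and is set to $0$ when all the weights vanish. The estimator of [17] corresponds to $\kappa(x,x')=K(d(x,x')/h)$, where $d$ is a semi-metric.

Let $\hat\theta_w^{-i}$ be the estimator computed without the $i$th observation, and set

$$\mathrm{CV}(w)=\frac1n\sum_{i=1}^n\rho\big(Y_i-\hat\theta_w^{-i}(X_i)\big),\qquad \mathrm{CV}^*=\frac1n\sum_{i=1}^n\rho\big(Y_i-\theta(X_i)\big).$$

Given a family $\mathcal W$ of rules, we select any $\hat w\in\mathcal W$ such that

$$\mathrm{CV}(\hat w)\le\inf_{w\in\mathcal W}\mathrm{CV}(w)+1/n. \tag{2}$$

The final estimator $\hat\theta_{\hat w}$ uses all $n$ observations. To avoid questions of measurability, we take $\mathcal W$ countable. Continuous parameters such as $h$ may thus run over the rationals.

## 3. Asymptotic properties of the estimator

We use two assumptions.

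**(A1)** There is $B\ge1$ such that $|Y|\le B$ almost surely.

**(A2)** There is $N\ge2$ with the following property. For any $x_1,\dots,x_{2n}\in\mathcal F$, the family $\mathcal W$ splits into at most $N$ classes such that two rules $w,w'$ of the same class satisfy
$$\sum_j|w_j(x_i)-w'_j(x_i)|\le1/n$$
for every $i$, whenever the weights are computed from $n-1$ of the points $x_j$, $j\ne i$.

Our main result holds for every sample size.

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon,\delta\in(0,1)$. There is a constant $C_p$, depending only on $p$, such that the following holds with probability at least $1-\delta$. For all $w\in\mathcal W$,*

$$\big|\mathrm{CV}(w)-\mathrm{CV}^*-R(\hat\theta_w)\big|\le\varepsilon R(\hat\theta_w)+C_pB^2\,\frac{\log n\,\log(N/\delta)}{\varepsilon n}, \tag{3}$$

*and every $\hat w$ satisfying (2) obeys*

$$R(\hat\theta_{\hat w})\le(1+\varepsilon)\inf_{w\in\mathcal W}R(\hat\theta_w)+C_pB^2\,\frac{\log n\,\log(N/\delta)}{\varepsilon n}. \tag{4}$$

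A finite family satisfies (A2) with $N=\max(2,|\mathcal W|)$, and the values of $N$ add under unions. This covers the choice of the number of neighbours. The next statement covers bandwidths and parametric families of semi-metrics.

**Proposition 2.** *(i) Fix $d$ and let $\kappa=K(d/h)$, $h>0$. Suppose that $K$ is nonincreasing and log-concave on $[0,\infty)$. Alternatively, suppose that $K$ has bounded variation, vanishes outside $[0,1]$ and is bounded away from zero on $[0,1]$. Then (A2) holds with $N\le C_Kn^5$.*

*(ii) Let $\kappa=K(d_\gamma)$, where $d_\gamma^2$ is linear in a parameter $\gamma$ ranging over a subset of $\mathbb R^D$. Let $K(u)$ be $\mathbf 1_{u\le1}$, $(1-u^2)_+$ or $e^{-u^2}$. Then (A2) holds with $\log N\le CD\log n$, where $C$ is an absolute constant.*

Part (ii) includes weighted combinations of derivative semi-metrics, and Mahalanobis semi-metrics on finitely many fixed scores of the curve.

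**Corollary 3.** *Let $\mathcal W_n$ satisfy (A2) with $\log N=O(\log n)$, and put $R_n^*=\inf_{w\in\mathcal W_n}R(\hat\theta_w)$. Then*

$$R(\hat\theta_{\hat w})-R_n^*=O\big(\sqrt{R_n^*\Delta_n}+\Delta_n\big)$$

*in each of the following cases:*

*(i) almost completely, with $\Delta_n=(\log n)^2/n$, under (A1);*

*(ii) almost surely, with $\Delta_n=n^{2/m}(\log n)^2/n$, if $\mathbb E|Y|^m<\infty$ for some $m>2$. The same bound holds almost completely if $\mathbb E|Y|^{2m}<\infty$.*

Under these conditions, the cross-validated estimator is strongly consistent in $L^2(\mu)$ as soon as some sequence of candidates is. Also, $R(\hat\theta_{\hat w})/R_n^*\to1$ almost surely as soon as $R_n^*/\Delta_n\to\infty$ almost surely.

Validation on an independent sample of size $n$ would give a remainder $\log N/n$. The next theorem shows that leave-one-out does lose a factor $\log n$, whatever leading constant is allowed in (4).

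**Theorem 4.** *There is an absolute constant $N_0$ with the following property. If $N_0\le N\le n^{1/4}$, there are a law with $|Y|\le1$ and $N$ semi-metrics such that, for the corresponding rules with $K=\mathbf 1_{[0,1]}$ and $h=1/2$, with probability at least $1/2$,*

$$\min_wR(\hat\theta_w)=0\qquad\text{and}\qquad R(\hat\theta_{\hat w})\ge\frac{p\,\log n\,\log N}{64\,n}.$$

*Here $\hat w$ is the minimizer of $\mathrm{CV}$ with the smallest index.*

**Remark 5.** Theorem 1 gives an adaptive, integrated counterpart of the rate in [17]. Assume (A1), let $K$ be of the second type in Proposition 2(i), and suppose that $|\theta(x)-\theta(x')|\le Ld(x,x')^b$. Write $\phi_x(h)=\mathbb P(d(x,X)\le h)$. By (5) below, if the ball around $x$ contains an observation, then

$$q\,|\hat\theta_h(x)-\theta(x)|\le Lh^b+\Big|\sum_jw_j(x)\psi(Y_j-\theta(X_j))\Big|.$$

Given the design, the last sum is centred, and its variance is at most a constant divided by the number of observations in the ball. Taking $\delta=1/n$ in (4), we obtain

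$$\mathbb E\|\hat\theta_{\hat h}-\theta\|_{L^2(\mu)}^2\le C\inf_{h}\Big\{h^{2b}+\int\frac{\mu(dx)}{1+n\phi_x(h)}\Big\}+C\frac{(\log n)^2}n,$$

with $C=C(p,B,K,L)$. The procedure uses no knowledge of $b$, $L$ or $\phi_x$.

## 4. Some comments

### Some remarks on the hypotheses

Assumption (A1) concerns only the response, and (A2) concerns only the list of candidates. The design may have atoms or isolated points, balls may be empty, and the noise may be heteroscedastic or absent. No weight function is needed to exclude sparse regions. Kernels that vanish at the boundary of their support are allowed without any condition on small ball probabilities.

The infimum in (4) is taken over the realized risks. The comparison is therefore with an oracle that knows both the law and the sample.

### Some remarks on the expectile regression

The criterion has to be adapted to the level $p$, because the bandwidth cross-validated for the mean can give an inconsistent expectile estimator. Let $X$ be uniform on $\{0,1\}$ and $Y=X\xi$, where $\xi$ is an independent symmetric sign. With $K=\mathbf 1_{[0,1]}$, a bandwidth either separates the two values of $X$ or pools them. Put $m=\sum X_i$ and $Z=\sum Y_i/\sqrt m$. The leave-one-out sums of squares for the mean are, respectively,

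$$m+2-Z^2+o_{\mathbb P}(1)\qquad\text{and}\qquad m+1-Z^2/2+o_{\mathbb P}(1).$$

Pooling is thus selected with probability tending to $\mathbb P(\chi_1^2<2)\approx0.84$. It produces a constant estimator, whereas $\theta(0)=0$ and $\theta(1)=2p-1$.

Inequality (3) also separates expectiles from quantiles. Let $Y$ be a symmetric sign independent of $X$, let $\kappa\equiv1$, and use the median with the absolute loss. Every prediction in $[-1,1]$ has the optimal risk $1$. For even $n$, the sample is balanced with probability of order $n^{-1/2}$. Each leave-one-out median then equals $-Y_i$, and the criterion equals $2$. So the analogue of (3) for the median fails with $\delta=1/n$.

### Some perspectives

Theorem 4 uses several semi-metrics and a noiseless response. We do not know whether the factor $\log n$ is needed when the conditional variance is bounded below. The proof of Theorem 1 uses the independence of the observations, and functional time series remain to be treated.

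## 5. Proofs

Below, $C$ denotes a constant depending only on $p$, unless stated otherwise.

### 5.1. Preliminaries

The slopes of $\psi$ lie in $[q,1]$. Hence the expectile $e(\nu)$ of an integrable law $\nu$ satisfies, for every $a$,

$$q\,|e(\nu)-a|\le\Big|\int\psi(y-a)\,\nu(dy)\Big|\le|e(\nu)-a|. \tag{5}$$

Put $\ell(x,y,a)=\rho(y-a)-\rho(y-\theta(x))$ and $r(x,a)=\mathbb E[\ell(x,Y,a)\mid X=x]$. By (5),

$$|\partial_ar(x,a)|\le2|a-\theta(x)|,\qquad q(a-\theta(x))^2\le r(x,a)\le(a-\theta(x))^2, \tag{6}$$

which gives (1).

Until the end of Section 5.3 we rescale so that $|Y|\le1/2$. All estimates, and $\theta$, then lie in $[-1/2,1/2]$. We use two consequences of (5). Changing the responses from $y_j$ to $y_j'$ moves a weighted expectile by at most $q^{-1}\sum_j w_j|y_j-y_j'|$. Changing the probability weights moves it by at most $q^{-1}$ times their total variation distance.

**Lemma 6.** *Fix a rule, a point $x$ and a finite list $\Omega$ of observations. Let $f(S)$ be the estimate at $x$ computed from $S\subset\Omega$, where $|S|\ge k$ for a nearest neighbour rule. There are an ordering of $\Omega$, independent of $S$, and numbers $\gamma_z(S)\in[0,1]$, nonincreasing in $z$ along this ordering, such that*

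$$\sum_{z\in S}\gamma_z(S)\le1,\qquad |f(S)-f(S')|\le q^{-1}\sum_{z\in S\triangle S'}\gamma_z(S).$$

*Proof.* For a kernel rule, order the observations by decreasing kernel value $\kappa_z$, and let $\kappa(S)=\sum_{z\in S}\kappa_z$. Take $\gamma_z=\min(1,\kappa_z/\kappa(S))$, read as $\mathbf 1_{\kappa_z>0}$ when $\kappa(S)=0$. If $\kappa(S)$ and $\kappa(S')$ are positive, the total variation distance between the weights is at most
$$\min\big(1,\kappa(S\triangle S')/\kappa(S)\big)\le\sum_{z\in S\triangle S'}\gamma_z .$$
If exactly one of them vanishes, the last sum is at least $1$. If both vanish, the two estimates agree.

For a nearest neighbour rule, order by distance and then by index. Let $I$ be the initial segment ending at the $k$th element of $S$, and take $\gamma_z=\mathbf 1_{z\in I}/k$. Each deletion or insertion inside $I$ accounts for the loss of at most one of the original $k$ neighbours, and changes outside $I$ cause no loss. So the total variation distance is at most $|(S\triangle S')\cap I|/k$. ∎

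### 5.2. Inequalities on the discrete cube

In this section $s$ is uniform on $\{-1,1\}^n$, and $A(s,s')=\{i:s_i\ne s_i'\}$. We bound sums $\sum_is_iu_i(s)$ in which each $u_i$ may depend on all the other signs.

The method is a discrete analogue of the anticipating change of variables of Ramer [20], and amounts to counting the fixed points of a random map of the cube. We believe that a similar counting has been used recently for uniformly stable algorithms, and we claim no priority for that idea. Lemma 8 is a form of the determinant formula known for abelian sandpiles [8, 10], and is related to the linear threshold model of [14].

**Lemma 7.** *Let $g_i:\{-1,1\}^n\to[-1/2,1/2]$, and let $G_s\subset[0,1]^n$ be Borel sets. Suppose that, whenever $s\ne s'$, $V\in G_s$ and $V'\in G_{s'}$, there is $i\in A(s,s')$ with*
$$\max(V_i,V_i')>2|g_i(s)-g_i(s')|.$$
*Then*
$$\mathbb E\Big[\operatorname{vol}(G_s)\exp\Big(\sum_is_ig_i(s)-\sum_ig_i(s)^2\Big)\Big]\le1.$$

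*Proof.* The map $\Phi_s(V)=\big(g_i(s)-s_i(1+s_ig_i(s))V_i\big)_{i\le n}$ sends $[0,1]^n$ into $[-1,1]^n$ and multiplies volumes by $\prod_i(1+s_ig_i(s))$. If $\Phi_s(V)=\Phi_{s'}(V')$, then for every $i\in A(s,s')$,

$$s_i\big(g_i(s)-g_i(s')\big)=(1+s_ig_i(s))V_i+(1+s_i'g_i(s'))V_i'\ge\tfrac12(V_i+V_i').$$

By the hypothesis, the sets $\Phi_s(G_s)$ are therefore disjoint. Their total volume is at most $2^n$. Divide by $2^n$ and use $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. ∎

**Lemma 8.** *Let $c$ be a nonnegative $n\times n$ matrix with row sums at most $1$. Call $V$ admissible if every nonempty $A\subset\{1,\dots,n\}$ contains an $i$ with $V_i>\sum_{j\in A}c_{ij}$. The admissible points of $[0,1]^n$ have volume $\det(I-c)$.*

*Proof.* Let $b_i$ be the $i$th row sum. For $d_i\ge b_i$, let $F(d)$ be the volume of the admissible points of $\prod_i[0,d_i]$. We show by induction on $n$ that $F(d)=\det(\operatorname{diag}(d)-c)$, the case $n=1$ being clear.

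When $V_i>b_i$, admissibility reduces to admissibility for the matrix with row and column $i$ removed. So $F$ is affine in $d_i$, and by induction its slope is the corresponding principal minor. The determinant has the same property. Finally, both functions vanish at $d=b$. Indeed, the full set $A$ then violates admissibility, and $\operatorname{diag}(b)-c$ has zero row sums. ∎

The first inequality will handle the responses. It needs no bound on the column sums of the matrix, so a single observation may influence all the others.

**Proposition 9.** *Let $H$ be a nonnegative matrix with zero diagonal and row sums at most $1$. Let $\beta\in\mathbb R^n$ and $L(s)=\beta+Hs$. Suppose that*

$$|u_i(s)|\le\min(1,|L_i(s)|),\qquad |u_i(s)-u_i(s')|\le\sum_{j\in A(s,s')}H_{ij}.$$

*Then, for $0<\eta\le1$ and $t\ge1$, with probability at least $1-6e^{-t}$,*

$$\Big|\sum_is_iu_i(s)\Big|\le\eta\,\|L(s)\|_2^2+\frac{Ct\log n}{\eta}.$$

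*Proof.* Let $\lambda=\eta/17$. Denote by $\zeta_l$ the eigenvalues of $H$, which satisfy $|\zeta_l|\le1$, and by $\sigma_l$ its singular values. Put $\mathcal D=\sum_l\log(1+\sigma_l^2)$. Since $\operatorname{tr}H=0$,

$$-\log\det(I-2\lambda H)=\sum_{m\ge2}\frac{(2\lambda)^m}m\operatorname{tr}H^m\le4\lambda^2\sum_l|\zeta_l|^2\le8\lambda^2\sum_l\log(1+|\zeta_l|^2)\le8\lambda^2\mathcal D .$$

The last step is Weyl's inequality $\prod_l(1+|\zeta_l|^2)\le\prod_l(1+\sigma_l^2)$, see [4, Theorem II.3.6].

Apply Lemma 7 with $g=\pm\lambda u$, taking for every $G_s$ the admissible set of $c=2\lambda H$. By Lemma 8 and Markov's inequality, with probability at least $1-2e^{-t}$,

$$\Big|\sum_is_iu_i\Big|\le\lambda\|L\|_2^2+8\lambda\mathcal D+t/\lambda. \tag{7}$$

It remains to bound $\mathcal D$ in terms of $\|L\|_2^2$. Let $\tau=\log(1+n)$, and let $\|\cdot\|_F$ be the Frobenius norm. As $\sigma_l^2\le\|H\|_F^2\le n$, we have $\mathcal D\le\sum_l\min(\sigma_l^2,\tau)$. The singular value decomposition provides a contraction $\Gamma$ such that $\Gamma H$ has singular values $\min(\sigma_l,\sqrt\tau)$. The function $Q(s)=\|\Gamma L(s)\|_2$ is convex and $\sqrt\tau$-Lipschitz, and

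$$Q\le\|L\|_2,\qquad \mathbb EQ^2\ge\|\Gamma H\|_F^2\ge\mathcal D .$$

Talagrand's inequality for convex Lipschitz functions [21, Theorem 6.6] gives
$$\mathbb P(|Q-\operatorname{med}Q|\ge y)\le4e^{-y^2/(16\tau)}.$$
It follows that $\sqrt{\mathcal D}\le\operatorname{med}Q+C\sqrt\tau$. Hence $\mathcal D\le2\|L\|_2^2+C\tau t$ with probability at least $1-4e^{-t}$. Insert this in (7). ∎

The second inequality will handle the design. Here the influences may depend on $s$.

**Proposition 10.** *Let $|u_i(s)|\le a_i(s)\le1$, and let $c_{ij}(s)\ge0$ with $c_{ii}(s)=0$. Suppose that, for all $s$ and $s'$,*

$$|u_i(s)-u_i(s')|\le\max\big(a_i(s),a_i(s')\big)\sum_{j\in A(s,s')}c_{ij}(s).$$

*Let $\Lambda\ge1$, and let $T(s)\subset\{1,\dots,n\}$ satisfy $\sum_{j\notin T(s)}c_{ij}(s)\le\Lambda$ for all $i$ and $s$. Then, for $0<\eta\le1$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$\Big|\sum_is_iu_i(s)\Big|\le\eta\sum_ia_i(s)^2+8|T(s)|+\frac{17\Lambda t}{\eta}.$$

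*Proof.* Let $\lambda=\eta/(17\Lambda)$. For fixed $s$, let $E_i$ be the set of $V\in[0,1]^n$ such that

$$V_i\le4\lambda a_i(s)\qquad\text{and}\qquad V_i\le2\lambda a_i(s)\sum_{j\notin T(s)}c_{ij}(s)\,\mathbf 1\{V_j\le4\lambda a_i(s)\}.$$

Let $G_s$ consist of the points that belong to no $E_i$ and satisfy $V_j>4\lambda$ for all $j\in T(s)$.

Since $c_{ii}=0$, we have $\operatorname{vol}(E_i)\le\min(1/2,\,8\lambda^2\Lambda a_i^2)$. The set $G_s$ is an intersection of increasing events, and increasing events are positively correlated under a product measure (Harris [13]). Using $1-y\ge e^{-2y}$ on $[0,1/2]$, we get

$$\operatorname{vol}(G_s)\ge\exp\Big(-8\lambda|T(s)|-16\lambda^2\Lambda\sum_ia_i(s)^2\Big).$$

We now check the hypothesis of Lemma 7 for $g=\pm\lambda u$. Suppose that it fails for some $s\neq s'$, $V\in G_s$ and $V'\in G_{s'}$, and write $A=A(s,s')$. Consider the largest of the numbers $a_j(s)$ and $a_j(s')$, $j\in A$. Exchanging $s$ and $s'$ if necessary, we may assume that it is $a_i(s)$, with $i\in A$. Then, for all $j\in A$,

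$$V_j\le2\lambda|u_j(s)-u_j(s')|\le4\lambda a_i(s)\le4\lambda .$$

In particular, $A$ does not meet $T(s)$. Moreover $V_i\le2\lambda a_i(s)\sum_{j\in A}c_{ij}(s)$. Thus $V\in E_i$, a contradiction.

Lemma 7 now gives

$$\mathbb E\exp\Big(\pm\lambda\sum_is_iu_i-17\lambda^2\Lambda\sum_ia_i^2-8\lambda|T|\Big)\le1,$$

and Markov's inequality concludes the proof. ∎

The set $T$ will come from the next lemma. It says that, after removing a few points, no neighbourhood is badly under-represented in the sample.

**Lemma 11.** *Let $\Omega=\{1,\dots,n\}\times\{-1,1\}$ and $S=\{(j,s_j):j\le n\}$. Let $\mathcal I$ be a fixed family of at most $4n^2$ subsets of $\Omega$, and put $\Lambda_0=4\log(8n^2)$. There is a set $J=J(s)\subset\Omega$ such that*

$$|I\setminus J|\le4|I\cap S|+\Lambda_0\quad\text{for all }I\in\mathcal I,$$

*and $\mathbb P(|J|>12t)\le e^{-t}$ for all $t>0$.*

*Proof.* Start with $J=\emptyset$. As long as some $I\in\mathcal I$ satisfies $|I\setminus J|>4|(I\setminus J)\cap S|+\Lambda_0$, replace $J$ by $J\cup I$. The final set has the first property. If $m\ge1$ steps were made, then $|J|>4|J\cap S|+m\Lambda_0$. Writing $\xi(J)=|J|-3|J\cap S|$, we obtain

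$$\xi(J)>|J|/4+3m\log(8n^2).$$

For a fixed set $J$, the variable $\xi(J)$ is a sum of independent contributions, one for each $j$. Each contribution is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, we have $\mathbb Ee^{\xi(J)/3}\le1$. There are at most $(4n^2)^m$ unions of $m$ members of $\mathcal I$, so

$$\mathbb P(|J|>12t)\le\sum_{m\ge1}(4n^2)^m(8n^2)^{-m}e^{-t}=e^{-t}.\qquad∎$$

### 5.3. Proof of Theorem 1

It suffices to prove (3) for an arbitrary rule $w$ chosen measurably from the sample. Indeed, one may then choose the first rule that violates (3), if there is one.

Let $Y_i'$ be copies of the responses that are conditionally independent of them given the covariates. Let $(X_i'',Y_i'')$ be an independent sample. Write $f_i=\hat\theta_w^{-i}$, and define

$$\Sigma_1=\sum_i\ell(X_i,Y_i,f_i(X_i)),\qquad \Sigma_1'=\sum_i\ell(X_i,Y_i',f_i(X_i)),$$

$$\Sigma_2=\sum_ir(X_i,f_i(X_i)),\qquad \Sigma_2'=\sum_ir(X_i'',f_i(X_i'')),\qquad \Sigma_3=nR(\hat\theta_w).$$

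We must compare $\Sigma_1=n(\mathrm{CV}(w)-\mathrm{CV}^*)$ with $\Sigma_3$. Put

$$\eta=\varepsilon/30,\qquad t=\log(13N/\delta),\qquad \Delta=t\log n/\eta .$$

**Step 1: the independent copies.** Condition on the original sample, which fixes $w$. The terms of $\Sigma_1'$ are independent, their means add up to $\Sigma_2$, and the $i$th has range at most $2|f_i(X_i)-\theta(X_i)|$. The terms of $\Sigma_2'$ are independent and lie in $[0,1]$, and their means add up to $\sum_iR(f_i)$.

By Lemma 6, $\sum_i|f_i(x)-\hat\theta_w(x)|\le1/q$ for every $x$. Hence $|\sum_iR(f_i)-\Sigma_3|\le2/q$. The inequalities of Hoeffding and Bernstein, together with (6), give with probability at least $1-4e^{-t}$,

$$|\Sigma_1'-\Sigma_2|\le\eta\Sigma_2+C\Delta,\qquad|\Sigma_2'-\Sigma_3|\le\eta\Sigma_3+C\Delta. \tag{8}$$

**Step 2: the responses.** Condition on the $X_i$ and on $y_i^+=\max(Y_i,Y_i')$ and $y_i^-=\min(Y_i,Y_i')$. Then $Y_i=y_i^{s_i}$ and $Y_i'=y_i^{-s_i}$ with $s$ uniform, a coin being tossed in case of a tie.

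Fix a rule for the moment. Let $w_{ij}$ be its leave-one-out weights at $X_i$, with $w_{ii}=0$. Write $\theta_i=\theta(X_i)$ and $v_i(s)=f_i(X_i)-\theta_i$. If row $i$ of the weights is nonzero, put

$$L_i(s)=\sum_jw_{ij}\,\psi(y_j^{s_j}-\theta_i).$$

Otherwise put $L_i=v_i$, which is constant. By (5),
$$q|v_i|\le|L_i|\le|v_i|.$$
Although $v$ is not affine in $s$, the vector $L$ is. Indeed $L=\beta+Hs$, where

$$H_{ij}=\tfrac12w_{ij}\big[\psi(y_j^+-\theta_i)-\psi(y_j^--\theta_i)\big]\ge\tfrac q2\,w_{ij}(y_j^+-y_j^-).$$

The matrix $H$ has zero diagonal and row sums at most $1$. Furthermore,

$$|v_i(s)-v_i(s')|\le q^{-1}\sum_{j\in A(s,s')}w_{ij}(y_j^+-y_j^-)\le2q^{-2}\sum_{j\in A(s,s')}H_{ij}.$$

The function $a\mapsto\ell(X_i,y_i^+,a)-\ell(X_i,y_i^-,a)$ is $2$-Lipschitz and vanishes at $\theta_i$. Let $u_i(s)$ be $q^2/4$ times its value at $f_i(X_i)$. The hypotheses of Proposition 9 hold, and

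$$\sum_is_iu_i=\tfrac{q^2}4(\Sigma_1-\Sigma_1'),\qquad\|L\|_2^2\le\Sigma_2/q .$$

Applying that proposition with $q^3\eta/4$ in place of $\eta$, we get, with probability at least $1-6e^{-t}$,

$$|\Sigma_1-\Sigma_1'|\le\eta\Sigma_2+C\Delta. \tag{9}$$

Now take one rule from each class of (A2), for a list containing $X_1,\dots,X_n$. Within a class, the predictions differ by at most $1/(qn)$, so the sums differ by at most $2/q$. After increasing $C$, inequality (9) therefore holds for all rules at once with probability at least $1-6Ne^{-t}$.

**Step 3: the design.** Exchanging $(X_i,Y_i)$ and $(X_i'',Y_i'')$ for any set of indices preserves the joint law. We may therefore fix $2n$ observations $z_{i,\sigma}=(x_{i,\sigma},y_{i,\sigma})$, indexed by the set $\Omega$ of Lemma 11, and take the two samples to be $(z_{i,s_i})$ and $(z_{i,-s_i})$ with $s$ uniform.

Fix a rule. Let $f_{i,\sigma}(s)$ be the estimate at $x_{i,\sigma}$ computed from the $z_{j,s_j}$, $j\ne i$. For each $(i,\sigma)$, apply Lemma 6 at $x_{i,\sigma}$ to the list of all $z_{j,\sigma'}$ with $j\ne i$. Denote the resulting numbers by $\gamma^{i,\sigma}_{j,\sigma'}(s)$. Set $c_{ii}=0$ and

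$$c_{ij}=\sum_{\sigma,\sigma'}\gamma^{i,\sigma}_{j,\sigma'}\quad(j\neq i),\qquad a_i=\max_\sigma|f_{i,\sigma}-\theta(x_{i,\sigma})|,$$

$$u_i=\tfrac q2\big[r(x_{i,1},f_{i,1})-r(x_{i,-1},f_{i,-1})\big].$$

By (6) and Lemma 6, these functions satisfy the two bounds on $u_i$ required in Proposition 10. Also

$$\sum_is_iu_i=\tfrac q2(\Sigma_2-\Sigma_2'),\qquad\sum_ia_i^2\le(\Sigma_2+\Sigma_2')/q .$$

Let $\mathcal I$ consist of the initial segments of the $2n$ orderings given by Lemma 6. It has at most $4n^2$ members and does not depend on $s$. Let $J$ be the set of Lemma 11. Each level set $\{z:\gamma_z^{i,\sigma}>y\}$ belongs to $\mathcal I$, so

$$\sum_{z\notin J}\gamma_z^{i,\sigma}=\int_0^1\big|\{\gamma^{i,\sigma}>y\}\setminus J\big|\,dy\le4\sum_{z\in S}\gamma_z^{i,\sigma}+\Lambda_0\le4+\Lambda_0 .$$

We may thus take $T=\{j:(j,1)\in J\text{ or }(j,-1)\in J\}$ and $\Lambda=8+2\Lambda_0$. Proposition 10, with $q^2\eta/2$ in place of $\eta$, and Lemma 11 give, with probability at least $1-3e^{-t}$,

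$$|\Sigma_2-\Sigma_2'|\le\eta(\Sigma_2+\Sigma_2')+C\Delta. \tag{10}$$

As in Step 2, assumption (A2), applied to the $2n$ points $x_{i,\sigma}$, extends (10) to all rules with probability at least $1-3Ne^{-t}$.

**Step 4: conclusion.** Inequalities (8), (9) and (10) hold together with probability at least $1-13Ne^{-t}=1-\delta$. From (8) and (10) we get $|\Sigma_2-\Sigma_3|\le5\eta\Sigma_3+C\Delta$. Then (8) and (9) give

$$|\Sigma_1-\Sigma_3|\le10\eta\Sigma_3+C\Delta .$$

Returning to the original scale, we obtain (3), even with $\varepsilon/3$ as the coefficient of $R(\hat\theta_w)$. Apply this bound to $\hat w$ and to any competitor. Inequality (4) then follows from (2), since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

### 5.4. Proofs of the other statements

*Proof of Proposition 2.* Write $\kappa_{ij}=\kappa(x_i,x_j)$. We use the bound
$$\Big\|\frac a{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le\frac{2\|a-a'\|_1}{\|a\|_1}. \tag{11}$$

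Suppose that two rules give the same sign, in $\{-,0,+\}$, to each of the $O(n^5)$ quantities

$$\kappa_{ij}-u\kappa_{il},\qquad i,j,l\le2n,\quad u\in\{0,\tfrac1{4n^2},\tfrac2{4n^2},\dots,1\}.$$

Fix $i$ and a subsample. The two vectors of kernel values have the same zeros and the same maximizing indices. If they are nonzero, then after division by their maxima their entries differ by at most $1/(4n^2)$. By (11), the weights are within $1/n$ of each other. It therefore suffices to count sign patterns.

Let $K$ be nonincreasing and log-concave. Each function $h\mapsto K(a/h)$ is nondecreasing, and $y\mapsto\log K(e^y)$ is concave. Hence $K(a/h)/K(b/h)$ is monotone in $h$ on the interval where both terms are positive. Each sign is then constant on each of at most five intervals of bandwidths, which leaves $O(n^5)$ patterns.

In case (ii), the signs are determined by those of $M=O(n^5)$ affine functions on $\mathbb R^D$. Such functions have at most $(2M+1)^D$ sign patterns.

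Finally, let $K$ have bounded variation, with $K\ge c>0$ on its support $[0,1]$. The curve $h\mapsto(\kappa_{ij})_{i,j}$ has total variation $O(n^2)$ in $\ell_1$. Its range splits into $O(n^3)$ sets of diameter at most $c/(2n)$. The zeros are the same throughout each set, and (11) gives (A2). ∎

*Proof of Corollary 3.* For (i), apply Theorem 1 with $\delta=n^{-3}$ and with each $\varepsilon=2^{-j}$, $1\le j\le n$. The failure probabilities are summable in $n$. Since $R_n^*$ is bounded, optimizing over $j$ gives the claim.

For (ii), let $B=n^{1/m}$ and let $Y^B$ be $Y$ clipped to $[-B,B]$. A superscript $B$ marks the quantities attached to $(X,Y^B)$, and constants may now depend on the law of $Y$. Put $b(x)=\mathbb E[\,|Y-Y^B|\mid X=x]$. Then

$$\|b\|_{L^2(\mu)}^2\le B^{2-m}\,\mathbb E|Y|^m=O(\Delta_n).$$

By (5), $|\theta-\theta^B|\le b/q$. Also $|\partial_a(r-r^B)|\le2b$. Therefore

$$|r(x,a)-r^B(x,a)|\le2b(x)|a-\theta(x)|+b(x)^2/q^2,$$

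and $|R(f)-R^B(f)|\le\varepsilon R(f)+C\Delta_n/\varepsilon$ for every $f\in L^2(\mu)$.

On the event $\max_{i\le n}|Y_i|\le B$, clipping changes neither the estimators nor the criterion. Apply Theorem 1 to the clipped sample, with the same $\delta$ and $\varepsilon$ as in (i). On that event, and outside events of summable probability,
$$R(\hat\theta_{\hat w})\le(1+C\varepsilon)R_n^*+C\Delta_n/\varepsilon .$$
There $R_n^*=O(B^2)$, so we may again optimize over $j$.

If $\mathbb E|Y|^m<\infty$, the Borel–Cantelli lemma shows that, almost surely, $\max_{i\le n}|Y_i|\le n^{1/m}$ for all large $n$. If $\mathbb E|Y|^{2m}<\infty$, then $\sum_nn\,\mathbb P(|Y|^m>n)<\infty$, which gives the almost complete statement. ∎

*Proof of Theorem 4.* The construction turns cross-validation into the Good–Turing estimate of a missing mass, see [16]. Put

$$\nu=\tfrac14\log n,\qquad\alpha=\tfrac14\log N,\qquad M=\lceil\alpha e^\nu\rceil .$$

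Let $Y\equiv1$. Let $\mathcal F$ consist of cells $(m,j)$, $m\le N$, $j\le M$, each of mass $\nu/n$, and of one further point $o$ carrying the remaining mass. The cells have total mass $\pi=O(n^{-1/2}\log^2n)$.

For each $m$, partition $\mathcal F$ into the singletons $\{(m,j)\}$, $j\le M$, and one class containing everything else. Let $d_m$ be $0$ within classes and $1$ between classes. Let $Z_m$ and $O_m$ count the cells $(m,j)$ observed zero times and exactly once, respectively. With probability tending to one, $o$ is observed at least twice, and then

$$R(\hat\theta_m)=p\nu Z_m/n,\qquad\mathrm{CV}(m)=pO_m/n .$$

The total variation distance between the binomial law $\mathrm{Bin}(n,\pi)$ and the Poisson law of mean $n\pi$ is at most $\pi$ [3]. Up to this error, we may treat the cell counts as independent Poisson variables of mean $\nu$. Then

$$\mathbb P(Z_m=0)=(1-e^{-\nu})^M\ge e^{-2\alpha-1}=N^{-1/2}/e .$$

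So $\min_mZ_m=0$ with probability at least $1-\exp(-\sqrt N/e)$.

The selected index $\hat m$ is a function of $O_1,\dots,O_N$. Given these variables, $Z_{\hat m}$ is binomial with $M-O_{\hat m}$ trials and success probability at least $e^{-\nu}$. Since $O_{\hat m}\le O_1$, Markov's inequality gives $\mathbb P(O_{\hat m}>M/2)\le2\nu e^{-\nu}$. Outside this event, the conditional mean of $Z_{\hat m}$ is at least $\alpha/2$. Chernoff's bound then gives $Z_{\hat m}\ge\alpha/4$ with conditional probability at least $1-e^{-\alpha/16}$.

As $n\ge N^4$, the error probabilities add up to less than $1/2$ once $N_0$ is large enough. On the remaining event, the smallest risk is zero and
$$R(\hat\theta_{\hat m})\ge\frac{p\nu\alpha}{4n}=\frac{p\log n\,\log N}{64\,n}.\qquad∎$$

## References

[1] I. M. Almanjahie, S. Bouzebda, Z. Chikr Elmezouar, A. Laksaci, "The functional kNN estimator of the conditional expectile: uniform consistency in number of neighbors", *Stat. Risk Model.*, doi:10.1515/strm-2019-0029.

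[2] M. Azadkia, "Optimal choice of $k$ for $k$-nearest neighbor regression", arXiv:1909.05495, 2019.

[3] A. D. Barbour, P. Hall, "On the rate of Poisson convergence", *Math. Proc. Cambridge Philos. Soc.* **95** (1984), 473–480.

[4] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[5] O. Bousquet, Y. Klochkov, N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms", *Conference on Learning Theory*, 2020.

[6] G. Chagny, A. Roche, "Adaptive and minimax estimation of the cumulative distribution function given a functional covariate", *Electron. J. Stat.* **8** (2014), 2352–2404.

[7] L. Devroye, T. J. Wagner, "Distribution-free inequalities for the deleted and holdout error estimates", *IEEE Trans. Inform. Theory* **25** (1979), 202–207.

[8] D. Dhar, "Self-organized critical state of sandpile automaton models", *Phys. Rev. Lett.* **64** (1990), 1613–1616.

[9] F. Ferraty, P. Vieu, *Nonparametric Functional Data Analysis*, Springer, 2006.

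[10] A. Gabrielov, "Abelian avalanches and Tutte polynomials", *Physica A* **195** (1993), 253–274.

[11] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[12] W. Härdle, J. S. Marron, "Optimal bandwidth selection in nonparametric regression function estimation", *Ann. Statist.* **13** (1985), 1465–1481.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process", *Proc. Cambridge Philos. Soc.* **56** (1960), 13–20.

[14] D. Kempe, J. Kleinberg, É. Tardos, "Maximizing the spread of influence through a social network", *Proc. ACM SIGKDD*, 2003, 137–146.

[15] K.-C. Li, "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set", *Ann. Statist.* **15** (1987), 958–975.

[16] D. McAllester, R. E. Schapire, "On the convergence rate of Good–Turing estimators", *Conference on Computational Learning Theory*, 2000.

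[17] M. Mohammedi, S. Bouzebda, A. Laksaci, "On the nonparametric estimation of the functional expectile regression", *C. R. Math.* **358** (2020), 267–272.

[18] W. K. Newey, J. L. Powell, "Asymmetric least squares estimation and testing", *Econometrica* **55** (1987), 819–847.

[19] M. Rachdi, P. Vieu, "Nonparametric regression for functional data: automatic smoothing parameter selection", *J. Statist. Plann. Inference* **137** (2007), 2784–2801.

[20] R. Ramer, "On nonlinear transformations of Gaussian measures", *J. Funct. Anal.* **15** (1974), 166–187.

[21] M. Talagrand, "A new look at independence", *Ann. Probab.* **24** (1996), 1–34.
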